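\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Coding Theorem for Auctions over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interactive protocols can be protected from channel noise at a constant rate,
but the usual codes let a party take back what it has said, and a strategic
bidder can exploit this. We show that incentives can also be protected at a
constant rate, and we determine the price. Consider a fixed number of
risk-neutral users who reach the auctioneer through binary symmetric channels
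of known crossover probability and hear it without noise. For every
sufficiently large $\Lambda\le n$, we convert any $n$-round auction with
bounded values and payments into one with at most $\Lambda n$ rounds. Every
Bayes--Nash or ex-post equilibrium remains an exact equilibrium, and outcome
distributions and expected payments change by at most $2^{-n}$. The scheme,
which is not computationally efficient, adds a fee that in equilibrium has
mean zero and standard deviation at most $\sqrt n\,\Lambda^{-c\Lambda}$. If the
feedback is also noisy, the same holds with $2^{-n}$-equilibria. Conversely,
for a two-user Bayesian auction, every conversion with error at most
$\Lambda^{-3}$ needs payments with standard deviation at least
$\sqrt n\,\Lambda^{-C\Lambda}-1$. If the auctioneer echoes the bits it
receives, as in posterior matching, then the error for that auction is at least
$\Lambda^{-C\Lambda}$ whatever the payments are.
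\end{abstract}

\section{Introduction}
In a secondary spectrum market, bids reach the clearing authority (CA) over
control channels that are narrow and unreliable. Palguna, Love and
Pollak~\cite{PLP} modeled this by letting each user send one bit per round
through a binary symmetric channel. Their CA echoes each received bit, which
lets the users convey their bids by Horstein's scheme~\cite{Ho}. They give a
convergence result for non-strategic users, and simulations suggesting that
their Vickrey auctions become truthful in the limit. They leave noisy feedback
open.

Their work raises a general question. Can an auction be designed for perfect
channels and then be run over noisy ones, with constant overhead and with its
incentives intact? We consider arbitrary multi-round auctions, since
interaction can save a great deal of communication when valuations are
complex~\cite{DNO}.

Auctions with few noiseless bits are studied in~\cite{BNS}. The number of extra
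noiseless bits that incentives require is studied in~\cite{FS}, where Bayesian
incentive compatibility is shown to depend on hiding information from the
agents. Equilibrium properties of one-way channel codes, for a sender and a
receiver with common interests, are analyzed in~\cite{HvS}. For obedient
parties, Schulman~\cite{Sch} proved that every two-party protocol can be
simulated over a noisy channel at a constant rate. Such simulations can leak
information, and against adversarial noise there are strong impossibility
results for preventing the leak~\cite{CPT,GSW}. Interactive proofs over
adversarial channels are treated in~\cite{BD}.

These results do not settle the question. Codes that correct errors by
rewinding allow a user to make a move, watch the response, and then disown the
move as noise. Repeating each bit avoids this. However, repetition takes order
$n\log n$ rounds to make the error vanish and order $n^2$ rounds to make it
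$2^{-n}$, and it guarantees only an approximate equilibrium.

We answer the question for auctions that allocate once, at the end, among a
fixed number of risk-neutral users with bounded values and payments. The answer
involves a second resource besides bandwidth, which we call the \emph{stake}.
It is the standard deviation of the payment of a user who follows the
equilibrium. Section~\ref{sec:setup} gives the model and
Section~\ref{sec:draft} a motivating example. The results are as follows.

\textbf{Exact incentives at a constant rate:} With noiseless feedback, every
$n$-round auction can be run in $\Lambda n$ noisy rounds, for any $\Lambda$
between a constant and $n$. The error is at most $2^{-n}$ and the stake is at
most $1+\sqrt n\,\Lambda^{-c\Lambda}$. Bayes--Nash and ex-post equilibria are
preserved exactly. Dominant strategies remain dominant once certain dominated
ways of playing are removed. This is Theorem~\ref{thm:main} in
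Section~\ref{sec:scheme}.

\textbf{Noisy feedback:} In Section~\ref{sec:noisy} both directions are noisy.
The same bounds hold, and Bayes--Nash and ex-post equilibria become
$2^{-n}$-equilibria.

\textbf{The stake is necessary:} In Section~\ref{sec:lower} we prove a lower
bound of $\sqrt n\,\Lambda^{-C\Lambda}-1$ on the stake, for a two-user Bayesian
auction and any error up to $\Lambda^{-3}$. The worst-case trade-off is
therefore $\sqrt n\,\Lambda^{-\Theta(\Lambda)}$, up to an additive constant.
For errors between $2^{-n}$ and $(\log n)^{-3}$, a constant rate requires a
stake of order $\sqrt n$, and a bounded stake requires
$\Theta(n\log n/\log\log n)$ rounds.

\textbf{The echo must be withheld:} If the CA echoes the received bits, the same
auction has error at least $\Lambda^{-C\Lambda}$ for any payments. Error
$2^{-n}$ then takes $\Omega(n^2/\log n)$ rounds in the worst case, compared
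with $O(n)$ without the echo.

Several ingredients are borrowed. Tree codes are from~\cite{Sch}, and we use a
random linear form as in~\cite{SH}. Correcting errors with an erase symbol is a
standard feedback technique~\cite{ADL}. Removing known noise in expectation by
inverting its matrix is familiar from randomized response~\cite{Wa}. Zero-mean
side payments appear in~\cite{CM}, and the value of withholding monitoring
signals in~\cite{AMP}. The $\sqrt n$ in our lower bound is akin to the
square-root law of covert communication~\cite{BGT}. The main new step is a
causal form of noise inversion that remains a valid randomized rule throughout
a long interaction, at a constant rate (Proposition~\ref{prop:transfer}).

\section{System set-up and scheme outline}
\label{sec:setup}
\subsection{Definitions and preliminaries}
An \emph{$n$-round auction} $\M$ has $N$ users. In each round every user sends
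one bit to the CA, and the CA then sends each user a private message of $b$
bits. At the end the CA selects an outcome from a finite set and charges each
user a payment in $[0,1]$. The CA's decisions depend on the bits received and
on its private coins.

A user's type determines a valuation $v$ from outcomes to $[0,1]$. The user
maximizes the expectation of its value minus its payment. A \emph{policy} is a
rule, possibly random, for choosing each bit from the messages received so far.
A \emph{strategy} assigns a policy to each type.

A strategy profile is an \emph{$\varepsilon$-Bayes--Nash equilibrium}, for a
given prior, if no type of any user gains more than $\varepsilon$ in
expectation by changing its policy. It is an \emph{$\varepsilon$-ex-post
equilibrium} if this holds for every fixed profile of the other users' types.
We omit $\varepsilon$ when it is zero. A strategy is \emph{dominant} if it is
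optimal against all policies of the other users.

A \emph{noisy auction} $\M'$ has the same form, with two changes. Each bit sent
by a user is flipped independently with a known probability $p\in(0,1/2)$, and
payments may be any real numbers with finite expectation. Users do not observe
the flips. We say that $\M'$ \emph{echoes} if each message to a user includes
the bit just received from that user.

Let $\sigma$ and $\sigma'$ be strategy profiles in $\M$ and $\M'$. We call
$(\M',\sigma')$ an \emph{$\varepsilon$-copy} of $(\M,\sigma)$ if, for every
type profile, the outcome distributions are within $\varepsilon$ in total
variation and each user's expected payments are within $\varepsilon$. Its
\emph{stake} is the supremum, over users and type profiles, of the standard
deviation of the user's payment under $\sigma'$.

Logarithms are to base 2. We write $|x|$ for the number of nonzero symbols of
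$x$, $\dist$ for Hamming distance, and $I_E$ for the indicator of an event $E$.

\subsection{Scheme outline}
The scheme moves the noise from the users' messages to the CA's messages, where
it does not affect incentives. It has three parts.
\begin{itemize}
\item We define a \emph{virtual auction} in which the CA hears the users
perfectly, but deliberately garbles its own messages and later corrects them.
This auction has the same incentives as $\M$.
\item The real CA reproduces the virtual one exactly, provided that the users
send codewords of a tree code. It adjusts its deliberate garbling so as to
cancel the effect of its own decoding errors.
\item A fee with mean zero on codewords makes it unprofitable to send anything
else.
\end{itemize}

\section{Motivating example: Draft auction}
\label{sec:draft}
There are two users and $m$ bands. Let $Q$ be a power of two. In band $k$,
user~1 first takes one of two sub-channels, $a_k\in\{\pm1\}$. User~2 then takes
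one of $Q$ further sub-channels, $r_k\in[Q]$, and the other $Q-1$ go to user~1.
The CA forwards $r_k$ to user~1 bit by bit, so a band takes $\log Q$ rounds
with $b=1$. The outcome is $(a,r)$ and there are no payments.

The type of user~2 is a uniformly random $r\in[Q]^m$. It has value 1 if it
obtains these sub-channels and 0 otherwise. The type of user~1 is independent
of $r$, and its prior has full support on the following types.
\begin{itemize}
\item A \emph{planner} is a function $s$ from strings over $[Q]$ of length less
than $m$ to $\{\pm1\}$. Its value is 1 if $a_k=s(r_{<k})$ for all $k$, and 0
otherwise.
\item A \emph{speculator} is a pair $(k,g)$, where $g:[Q]^k\to\{\pm1\}$ is
\emph{balanced}, meaning that $\sum_{c\in[Q]}g(\rho c)=0$ for every
$\rho\in[Q]^{k-1}$. Its value is 1 if $a_k=g(r_{\le k})$, and 0 otherwise.
\end{itemize}
Let user~2 and the planners choose what they want, and let speculators always
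choose $+1$. A speculator must fix $a_k$ before it sees $r_k$, so all its
policies earn $1/2$. Hence this profile is a Bayes--Nash equilibrium.

The example shows why rewinding is dangerous. A planner must learn $r_k$ in
order to continue, and must be able to correct $a_k$ if it was misheard. A
speculator can use the same opportunity to revise $a_k$ after learning $r_k$.
Section~\ref{sec:lower} turns this observation into a bound for all noisy
auctions.

\section{Noise transfer scheme}
\label{sec:scheme}
Fix $N,b,p$. All constants may depend on them. Let $\ell$ be a sufficiently
large integer, and put
\[
d=\lceil\sqrt\ell\,\rceil,\qquad
\nu=\Big\lfloor\frac{\log\ell}{2b}\Big\rfloor,\qquad
S=\lceil n/\nu\rceil,\qquad H=\mathbb F_2^{4d+6},\qquad q=|H|.
\]
A quantity is \emph{negligible} if it is at most $2^{-\alpha dS}$ for a
constant $\alpha>0$. Since $d/\nu\to\infty$, any constant multiple of a
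negligible quantity is below $2^{-n}$ when $\ell$ is large.

Group the rounds of $\M$ into $S$ \emph{stages} of $\nu$ rounds, adding idle
rounds if needed. In each stage a user submits an \emph{answer}, which is a
table of its next bit for every sequence of fewer than $\nu$ messages. This
table has fewer than $2^{b\nu}\le d$ entries, and we pad it to $d$ bits. The CA
plays the $\nu$ rounds from the tables and returns each user's $\nu$ messages
as a \emph{reply} in $G=\mathbb F_2^{b\nu}$. Policies of the staged auction and
of $\M$ induce each other with identical results, so we identify the two
auctions.

\subsection{Codes}
We use three coding lemmas, which are proved in the Appendix.

\begin{lemma}
\label{lem:dist}
Let $\C$ be an additive code of length $n_0$ over a finite abelian group, with
minimum distance at least $n_0/4$. Let $e$ have independent coordinates, each
nonzero with probability at most $2^{-64}$. Then for every $x\notin\C$,
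\[
\EE[\dist(x+e,\C)-\dist(e,\C)]\ge1/2.
\]
\end{lemma}

\begin{lemma}
\label{lem:inner}
There are an encoding of $H$ by blocks of $O(\ell)$ channel bits and a
randomized decoder with the following properties.
\begin{enumerate}
\item If $x\in H$ is encoded, the decoder outputs $x+e$. The law of $e$ does
not depend on $x$, and $\PP\{e\ne0\}\le2^{1-\ell}$.
\item For any block of input bits, the law of the decoder's output is a mixture
of the $q$ laws in part 1.
\end{enumerate}
\end{lemma}

The CA will use only the decoder's outputs, and is silent during a block. By
part 2, sending an arbitrary block is equivalent to sending a randomly chosen
element of $H$. We may therefore assume that in step $t$ user $i$ sends some
$x_{it}\in H$ and the CA receives $y_{it}=x_{it}+e_{it}$, where the $e_{it}$
are i.i.d.

\begin{lemma}
\label{lem:tree}
There is a causal linear map from sequences over $\mathbb F_2^{2d}$ to
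sequences over $H$ with the following property. For every $t\ge\kappa\ge1$, if
two inputs first differ at position $t-\kappa+1$, then their encodings differ
in more than $\kappa/2$ of the positions $t-\kappa+1,\dots,t$.
\end{lemma}

Let $\C\subset H^{6S}$ consist of the encodings of $3S$ arbitrary words
followed by $3S$ zero words. It is additive, and its minimum distance exceeds
$6S/4$. A \emph{codeword policy} is a policy that always sends an element
of~$\C$.

\subsection{The virtual auction}
\label{sec:virtual}
Let $\A=G\cup\{\textsc{erase},\textsc{wait}\}$. Each user has a stack,
initially empty. On receiving an element of $G$ the user pushes it. On
\textsc{erase} it pops the top element, if there is one. On \textsc{wait} it
does nothing. The CA keeps the number $h$ of completed stages and, for each
user, the \emph{true list} of that user's $h$ replies. Each step
$t=1,\dots,3S$ proceeds as follows.
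\begin{enumerate}
\item User $i$ sends a word $w_{it}\in\mathbb F_2^{2d}$ without noise. Its
first half is an answer. Its second half is ignored until
Section~\ref{sec:noisy}.
\item If $h<S$ and every stack equals its true list, the CA \emph{accepts} the
answers, runs the next stage of $\M$, and increases $h$. Otherwise it ignores
the answers.
\item The \emph{intended symbol} for a user is \textsc{wait} if its stack
equals its true list. It is the next true reply if the stack is a proper prefix
of the true list, and \textsc{erase} otherwise.
\item Independently for each user, with probability $2^{-d}$ the CA replaces
the intended symbol by a uniform element of $\A$. It then sends the symbols.
\end{enumerate}
The \emph{record} is the list of the $NS$ accepted answers. If $h<S$ at the
end, and otherwise with probability $2^{-dS}$, the CA uses a uniformly random
record instead. We call this event \emph{default}. The outcome and the
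\emph{base payments} are those that $\M$, with the same coins, assigns to the
record.

The \emph{sincere} version of a policy of $\M$ treats the stack as the list of
replies received so far and sends the corresponding answer. It sends zero if
the stack has $S$ or more entries. A random policy draws all its coins at the
start.

\begin{proposition}
\label{prop:virtual}
The randomness added by the virtual CA can be represented by a variable $\xi$,
independent of the types and of all other coins, with these properties.
\begin{enumerate}
\item Default is determined by $\xi$ and has negligible probability $\eta$.
\item Outside default, each virtual policy $\pi_i$ induces a policy $\pi_i^\xi$
of $\M$, depending only on $\pi_i$ and $\xi$, and the record is the one
produced by these policies. A sincere policy induces the original policy.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\xi$ specify all the replacement decisions and the uniform replacement
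values. Suppose that a replacement value is $g\in G$ and the user's stack is a
proper prefix of its true list. In this case let the CA send $g$ plus the next
true reply, which does not change the law of the symbol. The stack then remains
a prefix exactly when $g=0$.

Call $h$, the lengths of the stacks, and the lengths of their common prefixes
with the true lists the \emph{shape}. True lists grow only when they equal the
stacks. It follows by induction that the shape at every step is a function of
$\xi$ alone. The same is then true of the acceptance times and of default.

The symbols that user $i$ receives before stage $h+1$ is accepted are functions
of $\xi$ and of its first $h$ true replies. The answer that $\pi_i$ gives to
those symbols defines $\pi_i^\xi$. At an acceptance the stack equals the true
list, which gives the claim about sincere policies.

To bound $\eta$, let $D_i$ be the least number of pushes and pops that turn the
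stack of user $i$ into its true list. In a step that begins with $h<S$, the
quantity $h-\max_iD_i$ increases by one if every user gets its intended symbol.
Otherwise it decreases by at most one. So $h<S$ at the end requires more than
$S$ steps of the second kind, and
$\eta\le2^{3S}(N2^{-d})^S+2^{-dS}$.
\end{proof}

\subsection{Inversion step}
Fix the coins of $\M$. For $t\le3S$, let $z_t\in\A^N$ be the symbols sent in
step $t$, and let $w^t$ be all the users' words through step $t$. Let
$z_{3S+1}$ be the record, and put $w^{3S+1}=w^{3S}$. The virtual CA chooses
$z_t$ with some probability $K_t(z_t\mid w^t,z^{t-1})$. Put $\beta=2^{-2dN}$.
Since $|\A|\le2^d$, the deliberate garbling gives
\begin{equation}
K_t\ge\beta_t,\qquad\text{where }\beta_t=\beta\text{ for }t\le3S
\text{ and }\beta_{3S+1}=\beta^S.
\label{eq:floor}
\end{equation}

In the real auction each user encodes its words by Lemma~\ref{lem:tree} and
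sends one symbol per step, for $6S$ steps. The CA is silent in the last $3S$
steps. It stores each $y_{it}$ for use in the fee. For everything else it uses
a \emph{blurred} copy $\tilde y_{it}$, obtained by adding an independent
uniform element of $H$ with probability $2^{-\ell/2}$. The blurred noise
$\tilde e_{it}=\tilde y_{it}-x_{it}$ is i.i.d., and is nonzero with probability
at most $2^{1-\ell/2}$.

When it chooses $z_t$, the CA holds $n_t$ symbols from each user, where $n_t=t$
for $t\le3S$ and $n_{3S+1}=6S$. It forms an estimate $\hat w_t$ of $w^t$ by
decoding each user's blurred symbols to a nearest prefix of a codeword, with a
fixed rule for ties. It then draws $z_t$ from a distribution
$\tilde K_t(\cdot\mid\hat w_t,z^{t-1})$, which we define recursively.

Fix $z^{t-1}$. A value $w$ of $w^t$ and the blurred noise $\tilde e$ in the
first $n_t$ positions determine $\hat w_1,\dots,\hat w_t$. Define
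\[
W_t(w,\tilde e)=\PP\{\tilde e\}\prod_{u<t}\tilde K_u(z_u\mid\hat w_u,z^{u-1}),
\qquad
P_t(w,w')=\frac{\sum_{\tilde e:\,\hat w_t=w'}W_t(w,\tilde e)}
{\sum_{\tilde e}W_t(w,\tilde e)}.
\]
Thus $P_t$ is the stochastic matrix from true words to decoded words,
conditioned on the CA's past actions. For each action $z$, set
\begin{equation}
\tilde K_t(z\mid\cdot\,,z^{t-1})=P_t^{-1}K_t(z\mid\cdot\,,z^{t-1}).
\label{eq:invert}
\end{equation}

\begin{proposition}
\label{prop:transfer}
Every $P_t$ is invertible, and \eqref{eq:invert} defines probability
distributions with $\tilde K_t\ge\beta_t/2$. If all users follow codeword
policies, then $(z_1,\dots,z_{3S+1})$ has exactly the same law as in the
virtual auction.
\end{proposition}
\begin{proof}
We prove the first assertion by induction on $t$, together with the identity
\begin{equation}
\sum_{\tilde e}\PP\{\tilde e\}\prod_{u\le t}\tilde K_u(z_u\mid\hat w_u,z^{u-1})
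=\prod_{u\le t}K_u(z_u\mid w^u,z^{u-1})
\label{eq:exact}
\end{equation}
for all $w^t$ and $z^t$.

Suppose that a user's decoded words first differ from its true words at
position $n_t-\kappa+1$. By Lemma~\ref{lem:tree} and nearest-codeword decoding,
at least $\kappa/4$ of its last $\kappa$ noise symbols are nonzero. This event
has probability at most $2^\kappa(2^{1-\ell/2})^{\kappa/4}$.

We need its probability under the normalized weights $W_t(w,\cdot)$. Condition
on the noise of all users in the first $n_t-\kappa$ positions. By causality,
the factors $\tilde K_u$ with $u\le n_t-\kappa$ are then constant. There are at
most $\kappa$ other factors, and each lies in $[\beta/2,1]$ by induction. So
the weights increase the probability of the event by a factor of at most
$(2/\beta)^\kappa$. Its weighted probability is at most $\gamma^\kappa$, where
\[
\gamma=\frac4\beta\,2^{(1-\ell/2)/4}\le\frac{\beta}{16N}
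\]
for large $\ell$, because $\beta=2^{-O(\sqrt\ell)}$. Sum over the users and
over $\kappa$. When $t=3S+1$, only $\kappa>3S$ is possible. In every case we
obtain
\begin{equation}
1-P_t(w,w)\le\beta_t/8.
\label{eq:diag}
\end{equation}

In the maximum absolute row sum norm, $\|P_t-I\|\le\beta_t/4$. The Neumann
series shows that $P_t$ is invertible and that $\|P_t^{-1}-I\|\le\beta_t/2$.
With \eqref{eq:floor} this gives $\tilde K_t\ge\beta_t/2$. The values of
$\tilde K_t$ sum to one over $z$, since $P_t^{-1}$ fixes constant vectors.

The left side of \eqref{eq:exact} equals $\sum_{\tilde e}W_t(w^t,\tilde e)$
times the $w^t$ entry of $P_t\tilde K_t(z_t\mid\cdot\,,z^{t-1})$. The first
factor is $\prod_{u<t}K_u$ by induction, and the second is $K_t$ by
\eqref{eq:invert}. This completes the induction.

Finally, fix the users' coins. A codeword policy is then the same as a virtual
policy, and each word is a function of earlier actions of the CA. For any fixed
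action sequence, the two sides of \eqref{eq:exact} are its probabilities in the
real and the virtual auction.
\end{proof}

\subsection{Accounting and fees}
After the last step, user $i$ pays its base payment plus the fee
\begin{equation}
F_i=8\big(\dist(y_i,\C)-\EE\,\dist(e_i,\C)\big),
\label{eq:fee}
\end{equation}
where $y_i$ is the sequence received before blurring. The subtracted term is a
known constant.

\begin{proposition}
\label{prop:fee}
Under a codeword policy, $F_i$ has mean zero and standard deviation at most
$28\sqrt n\,2^{-\ell/2}$. For every policy there is a codeword policy that does
at least as well, for every valuation and against all policies of the other
users.
\end{proposition}
\begin{proof}
If $x_i\in\C$, then $\dist(y_i,\C)=\dist(e_i,\C)$ by additivity. This holds
even when $x_i$ is chosen adaptively, so the mean is zero. Changing one symbol
of $e_i$ changes the distance by at most one. By the Efron--Stein inequality
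its variance is at most $6S\,2^{1-\ell}$, and $S\le n$.

Now consider an arbitrary policy. Condition on all the blurred noise, on the
users' coins, and on the CA's coins for $\M$ and for drawing the actions $z_t$.
These determine $x_i$. The symbols $e_{it}$ remain independent, and
\[
\PP\{e_{it}\ne0\mid\tilde e_{it}\}\le\frac{2^{1-\ell}}{2^{-\ell/2}/q}
\le2^{-64}.
\]
Lemma~\ref{lem:dist} gives $\EE F_i\ge4\,\PP\{x_i\notin\C\}$.

Repair the policy as follows. Follow it as long as the symbols sent extend to a
codeword. At the first step where this would fail, finish with any codeword
extension. With the same randomness, the two runs coincide unless the original
policy sends $x_i\notin\C$. On that event the payoffs before the fee differ by
at most 2. The expected fee outweighs this difference.
\end{proof}

\subsection{Exact incentives and overhead}
\begin{theorem}
\label{thm:main}
For all $N$, $b$ and $p\in(0,1/2)$ there are $c>0$ and $\Lambda_0$ with the
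following property. Let $\Lambda_0\le\Lambda\le n$, and let $\M$ be an
$n$-round auction. There are a noisy auction $\M'$ with at most $\Lambda n$
rounds and a user-by-user translation $\sigma\mapsto\sigma'$ of strategies
such that:
\begin{enumerate}
\item $(\M',\sigma')$ is a $2^{-n}$-copy of $(\M,\sigma)$, with stake at most
$1+\sqrt n\,\Lambda^{-c\Lambda}$.
\item If $\sigma$ is a Bayes--Nash or an ex-post equilibrium, then so is
$\sigma'$.
\item If $\sigma_i$ is dominant, then $\sigma_i'$ is optimal among all
strategies whenever the other users follow codeword policies. Every policy can
be replaced by a codeword policy that is never worse.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\sigma'$ be the encoded sincere version of $\sigma$. Take
$\ell=\lfloor c_1\Lambda\log\Lambda\rfloor$. For large $\Lambda$ we have
$(\log\Lambda)/(3b)\le\nu\le n$. There are $6S\le12n/\nu$ steps, each of
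$O(\ell)$ rounds. For a small enough constant $c_1$, the total is at most
$\Lambda n$. Part 1 follows from Propositions~\ref{prop:virtual}--\ref{prop:fee},
since a base payment has standard deviation at most $1/2$.

By Proposition~\ref{prop:fee}, we need only consider deviations to codeword
policies. Let $U_i$ denote expected payoff in $\M$ for a fixed valuation. By
the three propositions, the payoff of user $i$ under a profile $\pi$ of
codeword policies is exactly
\begin{equation}
(1-\eta)\,\EE\big[U_i(\pi_1^\xi,\dots,\pi_N^\xi)\mid\text{no default}\big]
+\eta\,U_i^0.
\label{eq:payoff}
\end{equation}
Here $U_i^0$ is the expected payoff from a uniform record, and does not depend
on $\pi$. If the others follow $\sigma'$, their induced policies are those of
$\sigma$. The deviation $\pi_i^\xi$ is then a random policy of $\M$, chosen
independently of their types. This proves part 2. If $\sigma_i$ is dominant, it
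maximizes $U_i$ in \eqref{eq:payoff} for each $\xi$ separately, whatever
codeword policies the others follow. This proves part 3.
\end{proof}

\section{Auctions with noisy feedback}
\label{sec:noisy}
\begin{theorem}
\label{thm:noisy}
Suppose that each bit sent by the CA is also flipped independently with
probability $p$. Then part 1 of Theorem~\ref{thm:main} still holds, with
different constants. If $\sigma$ is a Bayes--Nash or an ex-post equilibrium,
then $\sigma'$ is a $2^{-n}$-equilibrium of the same kind.
\end{theorem}
\begin{proof}
We make three changes to the scheme.

First, the CA sends a symbol of $\A$ as $|\A|$ groups of $d$ bits, with ones in
that symbol's group and zeros elsewhere. This takes $O(\ell)$ rounds. A sincere
user selects the group with the most ones and breaks ties uniformly. By
symmetry and Hoeffding's inequality, this amounts to replacing the symbol by a
uniform one with probability $2^{-\Omega(d)}$.

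Second, each user reports the symbol it decoded in the second half of its next
word. A report outside $\A$ is read as \textsc{wait}. The virtual CA maintains
the stacks from these reports, and updates them before deciding on acceptance.

Third, call a user \emph{late} if more than $S/N$ of its reports differ from
the intended symbols. The CA charges an extra 2 to every user who is late
according to the final estimate $\hat w_{3S+1}$.

The bound \eqref{eq:floor} is unchanged, so Proposition~\ref{prop:transfer}
applies once we count the feedback noise among the users' coins. Payoffs before
the fee now lie in $[-3,1]$. The bound $\EE F_i\ge4\,\PP\{x_i\notin\C\}$
therefore still proves Proposition~\ref{prop:fee}. Under codeword policies,
\eqref{eq:diag} shows that the final estimate is wrong with negligible
probability. It thus suffices to analyze the virtual auction, with the extra
charge applied to the users who are actually late.

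In each step, independently, a sincere user's symbol is replaced by a uniform
one with probability $2^{-\Omega(d)}$. Such a user is late with probability at
most $2^{3S}2^{-\Omega(d)S/N}$, which is negligible. The proof of
Proposition~\ref{prop:virtual} applies to the sincere profile, and part 1
follows.

Suppose that user $i$ alone deviates. It can imitate the deviation in $\M$ by
simulating the virtual auction privately. It draws the noise in its own symbols
and the replacement variables of the other users, represented as in
Proposition~\ref{prop:virtual}. These variables and the past acceptance times
determine the other users' parts of the shape, without knowledge of their
replies. Its own intended symbols are determined by its own reports and true
replies. So it can tell when an acceptance occurs. It then submits its current
answer to $\M$ and receives the next true reply. If the simulation ends with
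$h<S$, it completes $\M$ arbitrarily.

The accepted answers of the sincere users are those prescribed by $\sigma$.
Hence the two experiments have the same outcome and base payments outside
default. By the counting argument in Proposition~\ref{prop:virtual}, $h<S$
implies that some user is late. If user $i$ is late, its virtual payoff is at
most $-1$, which is no better than any payoff in $\M$. All other causes of
default have negligible probability. The deviation therefore earns at most a
negligible amount more than a policy of $\M$ that does not depend on the other
users' types. Together with part 1, whose error is also negligible, this proves
the theorem.
\end{proof}

\section{Lower bounds on stakes and on echoing}
\label{sec:lower}
In this section the CA may send noiseless messages of any finite length. This
includes noisy feedback, since the CA can add the noise itself.

\begin{theorem}
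\label{thm:lower}
For every $p\in(0,1/2)$ there are $C$ and $\Lambda_0$ with the following
property. For $\Lambda_0\le\Lambda\le n$, there is an $n$-round draft auction
$\M$, with the equilibrium $\sigma$ of Section~\ref{sec:draft}, such that the
following holds. Let $(\M',\sigma')$ be an $\varepsilon$-copy of $(\M,\sigma)$
with at most $\Lambda n$ rounds, in which $\sigma'$ is an
$\varepsilon$-Bayes--Nash equilibrium.
\begin{enumerate}
\item If $\varepsilon\le\Lambda^{-3}$, then the stake $B$ is at least
$\sqrt n\,\Lambda^{-C\Lambda}-1$.
\item If $\M'$ echoes, then $\varepsilon\ge\Lambda^{-C\Lambda}$, whatever the
stake is.
\end{enumerate}
\end{theorem}

Let $Q$ be the least power of two that is at least $\Lambda^2$. Use
$m=\lfloor n/\log Q\rfloor$ bands and leave any remaining rounds idle. Put
\[
\lambda=\lceil2\Lambda\log Q\rceil,\qquad\theta=\frac1{60\lambda},\qquad
L=10\lambda,\qquad J=600\lambda.
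\]
Then $\lambda=O(\Lambda\log\Lambda)$. For large $\Lambda$ we have
$Q-1\ge2/\theta$, and $\M'$ has $T\le\lambda m$ rounds.

\subsection{The planner's view}
In the \emph{reference experiment}, user~1 is a uniformly random planner $s$
and both users follow $\sigma'$. Let the \emph{seed} $\omega$ consist of $s$
and the coins of user~1. Let $R$ consist of $r$, the coins of user~2 and of the
CA, and the channel noise of user~2. Write $x_t$, $y_t$ and $z_t$ for the bit
that user~1 sends in round $t$, the bit received from it, and the message sent
to it. Then $x_t$ is a function of $(\omega,z^{t-1})$, and $z_t$ is a function
of $(R,y^t)$. For the analysis we append $r$ to $z_T$. This does not change the
game, because user~1 has no moves left.

Let $V_t=(x^t,z^t)$. Specifying $V_t$ imposes one condition on $\omega$ and a
separate condition on $R$ and the channel noise. Hence
\begin{equation}
\omega\text{ and }(R,y^t)\text{ are independent given }V_t.
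\label{eq:indep}
\end{equation}
For the same reason, observing $x_t$ does not change the posterior of $r$, and
observing $z_t$ does not change the posterior of $\omega$.

For a string $\rho$ over $[Q]$, let
$f_t(\rho)=\PP\{r\text{ begins with }\rho\mid V_t\}$. Call $\rho$ \emph{heavy}
at time $t$ if $f_t(\rho)\ge\theta$, and let $\tau(\rho)$ be the first such
time. Prefixes of heavy strings are heavy, and $r$ is heavy at time $T$. For
$\rho$ of length less than $m$, let $\mu_t(\rho)=\EE[s(\rho)\mid V_t]$. Call
band $k$ \emph{open} if all of the following hold:
\begin{enumerate}
\item[(a)] $|\mu_t(r_{<k})|\le1/2$ for all $t\le\tau(r_{<k})$;
\item[(b)] $\tau(r_{\le k})\le\tau(r_{<k})+L$;
\item[(c)] at most $J$ strings of length $k-1$ ever become heavy.
\end{enumerate}

\begin{lemma}
\label{lem:open}
The expected number of open bands is at least $0.7m$.
\end{lemma}
\begin{proof}
Only the $T$ bits $x_t$ change the posterior of $s$, so the mutual information
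between $s$ and $V_T$ is at most $T\ln2$. The entries of $s$ are independent
and uniform. Superadditivity of information and Pinsker's inequality give
$\sum_\rho\EE\mu_T(\rho)^2\le2T\ln2$. Each $\mu_t(\rho)$ is a martingale that
starts at zero. By Kolmogorov's maximal inequality,
\[
\sum_\rho\PP\{\max_t|\mu_t(\rho)|>1/2\}\le8T\ln2\le6T.
\]
Consider the event that $|\mu_t(\rho)|$ first exceeds $1/2$ at time $t$ and
that $\tau(\rho)\ge t$. It is determined by $(V_{t-1},x_t)$. Given these, $r$
begins with $\rho$ with probability $f_{t-1}(\rho)$, which is less than
$\theta$ on the event. So (a) fails for at most $6T\theta\le m/10$ bands in
expectation.

The times $\tau(r_{\le k})$ are nondecreasing and at most $T$, so (b) fails for
at most $T/L\le m/10$ bands.

By optional stopping,
$\PP\{r\text{ begins with }\rho\}\ge\theta\,\PP\{\tau(\rho)\le T\}$. The
expected number of strings of a given length that ever become heavy is
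therefore at most $1/\theta$. So (c) fails with probability at most
$1/(\theta J)=1/10$ for each band.
\end{proof}

\subsection{The speculator's deviation}
A speculator $(k,g)$ can play as follows.
\begin{enumerate}
\item Draw a seed $\omega$ and a uniform $j\in[J]$. Act as the planner with
seed $\omega$.
\item Wait for the $j$th string $\rho$ of length $k-1$ to become heavy,
ordering ties lexicographically. At that time, $\tau=\tau(\rho)$, draw a fresh
seed $\omega'$ from the posterior given $V_\tau$. Let $s'$ be its planner.
\item Continue with $\omega$ until the first time $\tau'\ge\tau$ at which some
child $\rho c$ is heavy, or until $\min(\tau+L,T)$ if that comes first. Let $c$
maximize $f_{\tau'}(\rho c)$, with a fixed rule for ties.
\item If $g(\rho c)=s(\rho)$, keep $\omega$. Otherwise \emph{switch}, and
compute all later bits from $\omega'$ and the messages received.
\end{enumerate}
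If there is no $j$th string, the speculator keeps $\omega$, and we put
$\tau=\tau'=T$ and $\omega'=\omega$. Let $\omega^*$ be the final seed and $s^*$
its planner.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define $Y(\omega,R,y^T)$ as the payment of user~1, plus 1 if the outcome is not
the one that $\sigma$ gives for the types $(s,r)$. In the reference experiment
$\EE Y\le2\varepsilon$. The payoff from the deviation is at least
\[
\tfrac12+\tfrac12s^*(r_{<k})g(r_{\le k})-Y(\omega^*,R,y^T).
\]
A speculator earns at most $1/2+2\varepsilon$ under $\sigma'$, so no policy
earns it more than $1/2+3\varepsilon$.

Average over uniformly random balanced $g$. The deviation consults only
$g(\rho c)$, so the decision to switch is a fair coin, independent of all
randomness other than $g$. Let $\EE_{\rm sw}$ refer to the experiment in which
the speculator always switches. We obtain
\begin{equation}
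\Gamma_k\le10\varepsilon+\Delta_k,
\label{eq:ic}
\end{equation}
where
\[
\Gamma_k=\EE[s^*(r_{<k})g(r_{\le k})],\qquad
\Delta_k=\EE_{\rm sw}Y(\omega',R,y^T)-\EE Y.
\]

\emph{The gain.} Given $g(\rho c)$, each sibling value $g(\rho c')$ has mean
$-g(\rho c)/(Q-1)$, and all other values of $g$ have mean zero. The average of
$g(\rho c)s^*(\rho)$ over the sign $g(\rho c)$ is $I_{s(\rho)\ne s'(\rho)}$. By
\eqref{eq:indep}, $r$ is independent of $(\omega,\omega')$ given $j$ and
$V_{\tau'}$. Therefore
\[
\Gamma_k=\EE\left[I_{s(\rho)\ne s'(\rho)}\left(f_{\tau'}(\rho c)
-\frac{f_{\tau'}(\rho)-f_{\tau'}(\rho c)}{Q-1}\right)\right],
\]
where the integrand is zero if there is no $j$th string. The expression in
parentheses is nonnegative by the choice of $c$. It is at least $\theta/2$ if
$\rho c$ is heavy.

Up to time $\tau'$, the run agrees with the reference experiment. If band $k$
is open in that experiment, then $\rho=r_{<k}$ with probability $1/J$ by (c).
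In that case $\rho c$ is heavy at $\tau'$ by (b), and $s'(\rho)\ne s(\rho)$
with probability at least $1/4$ by (a). Lemma~\ref{lem:open} gives
\begin{equation}
\sum_k\Gamma_k\ge\frac{0.7m\theta}{8J}\ge\frac{m\theta}{12J}.
\label{eq:gain}
\end{equation}

\emph{The cost.} We may assume $B<\infty$. Let
$Y_t(\omega,R,y^t)=\EE[Y\mid\omega,R,y^t]$ in the reference experiment. Given
the types, $Y$ has standard deviation at most $B+1$. Orthogonality of
martingale increments and the Cauchy--Schwarz inequality give
\begin{equation}
\sum_{t=1}^T\EE|Y_t-Y_{t-1}|\le(B+1)\sqrt T.
\label{eq:mart}
\end{equation}

In the switching experiment, evaluate $Y_t$ at $(\omega',R,y^t)$. By
\eqref{eq:indep}, $(\omega',R,y^\tau)$ has the reference law, so
$\EE_{\rm sw}Y_\tau=\EE Y$. After $\tau'$ the run follows the reference
dynamics for $\omega'$. Hence $\Delta_k=\EE_{\rm sw}[Y_{\tau'}-Y_\tau]$.

The event $\tau'>\tau$ is determined by $j$ and $V_\tau$. Given the past, every
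continuation of at most $L$ received bits has reference probability at least
$p^L$. It follows that
\[
\Delta_k\le p^{-L}\,\EE\Bigg[I_{\tau'>\tau}
\sum_{t=\tau+1}^{\min(\tau+L,T)}|Y_t-Y_{t-1}|\Bigg],
\]
with the expectation taken in the reference experiment.

If $\tau'>\tau$, then at time $\tau$ the string $\rho$ is heavy and has no
heavy child. At any one time, no such string is a prefix of another. So there
are at most $1/\theta$ of them, over all lengths together. Each is selected by
at most one pair $(k,j)$. When we sum over $k$ and average over $j$, each
increment thus receives weight at most $L/(\theta J)$. By \eqref{eq:mart},
\begin{equation}
\sum_k\Delta_k\le\frac{p^{-L}L}{\theta J}(B+1)\sqrt T.
\label{eq:cost}
\end{equation}

For large $\Lambda$, the hypothesis $\varepsilon\le\Lambda^{-3}$ implies
$10\varepsilon\le\theta/(24J)$. Combining \eqref{eq:ic}, \eqref{eq:gain} and
\eqref{eq:cost}, we get
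\[
B+1\ge\frac{\theta^2p^L\sqrt m}{24L\sqrt\lambda}\ge\sqrt n\,\Lambda^{-C\Lambda}.
\]
This proves part 1.

\emph{Echoing.} User~1 now observes $y_t$, so we may take $V_t=(y^t,z^t)$. The
likelihood of $V_t$ is a function of $\omega$ times a function of $R$. Thus
\eqref{eq:indep} and Lemma~\ref{lem:open} hold with $y_t$ in place of $x_t$.
Let the speculator draw $\omega'$ at time $\tau'$, from the posterior given
$V_{\tau'}$. Switching then preserves the reference law, so $\Delta_k=0$.

In one round, the posterior probability of either value of $s(\rho)$ is
multiplied by at least $p$. So \eqref{eq:gain} holds with an extra factor
$p^L$. Now \eqref{eq:ic} gives
$\varepsilon\ge p^L\theta/(120J)\ge\Lambda^{-C\Lambda}$, which proves part 2.
\end{proof}

\section{Conclusion}
For a fixed number of risk-neutral users with bounded values and payments,
auction design can be separated from channel coding at a constant cost in rate.
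Bayes--Nash and ex-post equilibria carry over exactly with noiseless feedback,
and up to $2^{-n}$ with noisy feedback. The price is a risk in payments, whose
worst-case size at overhead $\Lambda$ and small error is
$\sqrt n\,\Lambda^{-\Theta(\Lambda)}$ up to an additive constant. In general
the CA must also refrain from echoing what it hears.

Our CA needs the exact value of $p$ and inverts exponentially large matrices,
and our constants depend on the number of users. We preserve dominance only
against opponents who send codewords, and our lower bounds concern Bayes--Nash
equilibria. We do not know whether the scheme can be made computationally
efficient, or whether unrestricted dominance can be preserved at a constant
rate.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:dist}}
Put $\zeta=2^{-64}$ and $w=\dist(x,\C)\ge1$. After subtracting a codeword, we
may assume $|x|=w$. We always have $\dist(e,\C)\le|e|$.

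\textbf{Case 1:} $w\ge n_0/16$. Since $\dist(x+e,\C)\ge w-|e|$, the expectation
is at least $w-2\zeta n_0\ge w(1-32\zeta)\ge1/2$.

\textbf{Case 2:} $w<n_0/16$. If $|e|\le n_0/16$, then zero is the nearest
codeword to $x+e$. Hence
\[
\dist(x+e,\C)-\dist(e,\C)\ge|x+e|-|e|-n_0I_{|e|>n_0/16}.
\]
Each of the $w$ nonzero coordinates of $x$ contributes at least $1-2\zeta$ to
$\EE[|x+e|-|e|]$, and the other coordinates contribute zero. Also
$\PP\{|e|>n_0/16\}\le2^{n_0}\zeta^{n_0/16}=8^{-n_0}$. The expectation is at
least $1-2\zeta-n_08^{-n_0}\ge1/2$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:inner}}
Repeat each bit a fixed odd number of times and take the majority, so that the
crossover probability becomes $p_0\le2^{-64}$. For any input to such a group,
the majority equals 1 with probability in $[p_0,1-p_0]$. Every input is thus
equivalent to a random bit sent through a channel with crossover $p_0$. It
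suffices to prove the lemma for $\ell$ uses of that channel.

By the Gilbert--Varshamov bound, for large $\ell$ there is a linear code
$\C_0\subset\mathbb F_2^\ell$ of dimension $4d+6$ and distance at least
$\ell/4$. Identify it linearly with $H$. Given $y$, the decoder finds a nearest
codeword by subtracting a fixed word of least weight in the coset of $y$. With
probability $\phi(y)=2^{-\ell}\dist(y,\C_0)/\ell$, it outputs a uniform
codeword instead.

This rule commutes with adding codewords. For a codeword input, the nearest
codeword is wrong with probability at most $2^\ell p_0^{\ell/8}\le4^{-\ell}$.
Since $\phi\le2^{-\ell}$, part 1 follows.

Let $A$ be the $q\times q$ transition matrix for codeword inputs, and let
$\bar\phi$ be the mean of $\phi$ for such an input. Let $U$ be the matrix with
all entries $1/q$, and put $A_0=(1-\bar\phi)I+\bar\phi U$. In the maximum
absolute row sum norm, $\|A-A_0\|\le2\cdot4^{-\ell}$. The inverse
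$A_0^{-1}=(I-\bar\phi U)/(1-\bar\phi)$ has norm at most 2. So $A$ is invertible
and $\|A^{-1}-A_0^{-1}\|\le16\cdot4^{-\ell}$.

Let the row vector $\psi$ be the output law for an input outside $\C_0$. By
Lemma~\ref{lem:dist}, the mean of $\phi$ for this input is at least
$\bar\phi+2^{-\ell}/(2\ell)$. Each entry of $\psi$ is at least this quantity
divided by $q$. Each entry of $\psi A^{-1}$ is therefore at least
\[
\frac{2^{-\ell}}{2\ell q}-16\cdot4^{-\ell},
\]
which is positive for large $\ell$. These entries sum to one, and
$\psi=(\psi A^{-1})A$. This proves part~2. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tree}}
Choose independent uniform linear maps $M_0,M_1,\dots$ from $\mathbb F_2^{2d}$
to $H$, and encode by $x_t=\sum_{u\le t}M_{t-u}w_u$. By linearity and shift
invariance, it suffices to show that every input of length $\kappa$ with
$w_1\ne0$ has more than $\kappa/2$ nonzero output symbols.

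For such an input, $x_t$ contains the term $M_{t-1}w_1$, and $M_{t-1}$ occurs
in no earlier output. The outputs are therefore independent and uniform. At
least half of them vanish with probability at most $2^\kappa q^{-\kappa/2}$. A
union bound over all lengths and inputs bounds the probability of failure by
\[
\sum_{\kappa\ge1}2^{2d\kappa}\,2^\kappa\,2^{-(2d+3)\kappa}=\frac13.
\]
Hence a suitable choice of maps exists. \hfill$\square$

\end{document}
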